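# Treatment Effect Risk: The Exact Price of Double Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average effect of a treatment on those it affects worst, the conditional value at risk (CVaR) of individual effects, is at most the CVaR of the conditional average treatment effect (CATE). Kallus (2022) estimates this bound at the root-$n$ rate when CATE is learned faster than $n^{-1/4}$, and his estimate remains an upper bound when the CATE model is wrong. We determine how tight a confidence bound with this second property can be when CATE is learned more slowly. We consider randomized experiments with $d=\lfloor n^b\rfloor$ covariates, $1/2<b<1$. Validity is required for arbitrary CATE, under sub-Gaussian tails and a density condition on the linear projection of CATE. Tightness is measured in a local benchmark with linear CATE, independent covariates, and Gaussian noise. The smallest worst-case slack there is

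$$
(1+o(1))\,\frac{2\pi^2}{3}\cdot\frac{f(\beta_0)}{\alpha}\cdot\frac{\sigma^2 d}{n\log(d^3/n)},
$$

where $f(\beta_0)$ is the CATE density at its $\alpha$-quantile and $\sigma^2$ is the noise variance of the pseudo-outcome. Validity therefore rules out the root-$n$ rate, although with Gaussian covariates an estimator that trusts the linear model attains it. Bounds based on learned subgroups lose a further factor of order $\log n$. We attain the optimum by replacing the subgroup indicator with an unbiased estimate of a Beurling–Vaaler extremal function.

## 1 Introduction

A change that helps on average may still hurt a sizable group. An experimenter who wants to document this needs an upper confidence bound on the average effect among the worst affected: a negative bound is evidence of harm. Since individual treatment effects (ITEs) are unobserved, Kallus (2022) bounds their CVaR by the CVaR of CATE and gives a debiased estimator of the latter. Jeong and Namkoong (2020) study the same functional as a worst-case subpopulation effect.

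Kallus's estimator has two attractive properties. It is root-$n$ consistent if CATE is learned at rate $o_p(n^{-1/4})$. It is also *doubly valid*: if the CATE model is wrong, it still estimates an upper bound. Because of the second property, he suggests fitting CATE by plain linear regression, and does so in his case study.

Rich covariates make the population bound tighter, but they also strain the rate condition. Linear regression on $d$ covariates has error $\sqrt{d/n}$, which exceeds $n^{-1/4}$ once $d\gg\sqrt n$. The bound then overshoots by an amount of order $d/n$, and harm of that size goes undetected. This might look like a defect of one estimator. With Gaussian covariates and linear CATE, the target is a function of a mean and a variance, both root-$n$ estimable for every $d\le n$. Can we have that accuracy and keep validity?

In this paper we show that we cannot, and we compute what is possible. We take $d=\lfloor n^b\rfloor$ with $1/2<b<1$ and measure slack in a linear benchmark with independent covariates and Gaussian noise. Let $s_n^\circ\asymp d/n$ be the slack of the subgroup selected by least squares. We show that no learned subgroup does better to first order. We then show that the optimal slack among *all* valid confidence bounds is

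$$
(1+o(1))\,\frac{4\pi^2}{3\log(d^3/n)}\;s_n^\circ .
$$

The lower bound holds even if the covariate distribution is known and validity is required only against nonlinearities smaller than the regression's own error. The matching procedure does not know the covariate distribution. It is valid for arbitrary CATE under sub-Gaussian tails and a density condition. The constant comes from an extremal problem in Fourier analysis, whose solution gives the procedure and whose dual gives the least favorable misspecification.

## 2 Problem Set Up and Definitions

We use the notation of Kallus (2022). An individual has covariates $X\in\mathbb R^d$, potential outcomes $Y^*(0),Y^*(1)$, ITE $\delta=Y^*(1)-Y^*(0)$, and CATE $\tau(X)=\mathbb E[\delta\mid X]$. Treatment $A$ is randomized with known propensity $e(X)$. We observe $n$ independent copies of $(X,A,Y)$, where $Y=Y^*(A)$. The pseudo-outcome

$$
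\Delta=\frac{A-e(X)}{e(X)(1-e(X))}\,Y
$$

satisfies $\mathbb E[\Delta\mid X]=\tau(X)$.

Fix $\alpha\in(0,1)$ and write $(u)_-=\min(u,0)$. Following Rockafellar and Uryasev (2000),

$$
\operatorname{CVaR}_\alpha(Z)=\sup_\beta\Big(\beta+\frac1\alpha\mathbb E(Z-\beta)_-\Big).
$$

Let $\Psi=\operatorname{CVaR}_\alpha(\tau(X))$. Its supremum is attained at the $\alpha$-quantile $\beta^*$ of $\tau(X)$. For any weight $g:\mathbb R^d\to[0,1]$,

$$
\operatorname{CVaR}_\alpha(\delta)\le\Psi\le\beta^*+\frac1\alpha\mathbb E\big[g(X)(\Delta-\beta^*)\big]. \tag{1}
$$

The first inequality is Jensen's, and the second holds because $(u)_-\le gu$. If $\mathbb Eg(X)=\alpha$, the right side equals $\alpha^{-1}\mathbb E[g(X)\tau(X)]$, the average effect in the subgroup $g$. This is the source of double validity.

Throughout, $b\in(1/2,1)$ is fixed and

$$
d=\lfloor n^b\rfloor,\qquad r=\sqrt{d/n},\qquad \ell=\log n,\qquad L_0=\log(nr^3)=\tfrac12\log(d^3/n).
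$$

Note that $L_0\asymp\ell$ and that $nr^4$ grows polynomially. We assume $\Sigma=\mathbb EXX^\top$ is invertible. The linear projection of CATE is $\tilde\tau(x)=\theta^\top x$, where $\theta=\Sigma^{-1}\mathbb E[X\Delta]$. Let $\tilde\beta$ be the $\alpha$-quantile of $\tilde\tau(X)$.

**Assumption 1 (Regularity).** For a constant $\kappa$:

1. The sub-Gaussian norms satisfy $\|\Delta\|_{\psi_2}\le\kappa$ and $\|v^\top X\|_{\psi_2}\le\kappa(v^\top\Sigma v)^{1/2}$ for all $v$.
2. $\tilde\tau(X)$ has a density that is at most $\kappa$ everywhere and at least $1/\kappa$ within distance $1/\kappa$ of $\tilde\beta$.

Let $\mathcal P_n$ be the set of laws satisfying Assumption 1. It imposes no model or smoothness on CATE.

**Definition 1 (Validity and slack).** A sequence of possibly randomized statistics $\hat\Psi$ is *$\gamma$-valid* if

$$
\liminf_{n\to\infty}\ \inf_{P\in\mathcal P_n}P\big(\hat\Psi\ge\operatorname{CVaR}_\alpha(\delta)\big)\ge\gamma .
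$$

Its *slack* is $\hat\Psi-\Psi$.

We ask only for coverage of ITE-CVaR, which strengthens our lower bound. Our procedure will also cover $\Psi$. We measure slack in the following favorable setting.

**Example 1 (Benchmark).** Fix $\sigma>0$ and a Schwartz density $f$ with sub-Gaussian tails that is positive at its $\alpha$-quantile $\beta_0$. Let $U\sim f$. Let $W\in\mathbb R^{d-1}$ have i.i.d. coordinates from a fixed sub-Gaussian law with mean zero and variance one. Let $\xi\sim\mathcal N(0,1)$, and let $A$ be a fair coin. Take all of these independent. Under $P_\vartheta$,

$$
X=(U,W),\qquad \tau(X)=U+\vartheta^\top W,\qquad Y^*(a)=(a-\tfrac12)\tau(X)+\tfrac12\sigma\xi .
$$

Then $\Delta\mid X\sim\mathcal N(\tau(X),\sigma^2)$. Moreover $\delta=\tau(X)$, so ITE-CVaR equals $\Psi$. The benchmark is

$$
\mathcal B_n=\{P_\vartheta:\|\vartheta\|\le\ell r\},
$$

a neighborhood slightly wider than the least-squares error. We take $\kappa$ sufficiently large in terms of $\alpha$, $\sigma$, $f$, and the coordinate law.

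**Remark 1 (Relation to double validity).** The term is due to Dorn, Guo and Kallus (2021). The guarantee stated by Kallus (2022) allows undershooting by the convergence rate of the CATE learner. In an experiment, (1) gives more. Compute the subgroup's cutoff on held-out covariates, breaking ties at random, so that $\mathbb Eg(X)=\alpha+O_p(n^{-1/2})$. The held-out subgroup average is then at least $\Psi-O_p(n^{-1/2})$ for any learner. Definition 1 formalizes this confidence-bound form of the property, which Ji, Lei and Spector (2023) also obtain by duality.

Kallus assumes bounded outcomes and measures CATE error in sup norm. We use sub-Gaussian tails and root-mean-square error, and our benchmark has unbounded outcomes.

**Remark 2 (Trusting the model).** Suppose $U$ and $W$ are Gaussian, and let $\bar X$ be the standardized covariate vector. For linear CATE, $\Psi=\mathbb E\Delta-c_\alpha\|\mathbb E[\bar X\Delta]\|$, where $c_\alpha=-\operatorname{CVaR}_\alpha(\xi)$. The U-statistic with kernel $\Delta_i\Delta_j\bar X_i^\top\bar X_j$ estimates the squared norm with variance $O(1/n+d/n^2)$. So $\Psi$ is root-$n$ estimable in this benchmark. Such estimators are well known (Dicker 2014; Kong, Brunskill and Valiant 2020). The obstacle we find is therefore caused by validity.

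**Remark 3 (Other notions of optimality).** Balakrishnan, Kennedy and Wasserman (2023) prove that first-order debiasing is optimal for several functionals when only a nuisance error rate is known. Koltchinskii and Zhilova (2018) give dimension thresholds for the worst functional of a given smoothness. Here the functional is fixed, and accuracy is demanded only on a parametric model. Requiring coverage on a large class and accuracy on a small one follows the theory of one-sided and adaptive inference (Donoho 1988; Cai and Low 2004).

## 3 Lower Bounds on Slack

Define

$$
s_n^\circ=\frac{f(\beta_0)}{2\alpha}\,\sigma^2r^2,
\qquad
s_n^\star=\frac{\pi^2}{3}\,\frac{f(\beta_0)}{\alpha}\,\frac{\sigma^2r^2}{L_0}
=\frac{4\pi^2}{3\log(d^3/n)}\,s_n^\circ . \tag{2}
$$

Both are polynomially larger than $n^{-1/2}$.

### 3.1 Bounds from Learned Subgroups

The held-out estimator of Remark 1 targets the average effect in a learned subgroup, as do the group effects of Chernozhukov et al. (2018). We first ask whether a better learner would help. Write $\mathbb E_X$ for expectation over a fresh individual.

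**Proposition 1 (Learned subgroups).** Let $\hat g:\mathbb R^d\to[0,1]$ be constructed from the data in any way, with $\mathbb E_X\hat g(X)=\alpha$. For every $\varepsilon>0$,

$$
\sup_{P\in\mathcal B_n}P\Big(\tfrac1\alpha\mathbb E_X[\hat g(X)\tau(X)]-\Psi\ge(1-\varepsilon)s_n^\circ\Big)\to1 .
$$

If $\hat g$ selects the lowest $\alpha$-fraction of the population according to the least-squares fit of $\Delta$ on $X$, this difference is $(1+o_p(1))s_n^\circ$, uniformly on $\mathcal B_n$.

### 3.2 All Valid Bounds

A confidence bound need not come from a subgroup. Our main lower bound covers every method.

**Theorem 1 (Price of validity).** If $\hat\Psi$ is $\gamma$-valid, then for every $\varepsilon>0$,

$$
\liminf_{n\to\infty}\ \sup_{P\in\mathcal B_n}P\big(\hat\Psi-\Psi\ge(1-\varepsilon)s_n^\star\big)\ge\gamma .
$$

Moreover, there is a constant $C_\varepsilon$ for which this remains true if validity is required only on a subclass of $\mathcal P_n$: the laws with the benchmark's covariate distribution and propensity whose CATE is within $C_\varepsilon r/\sqrt\ell$ of a linear function in sup norm.

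**Corollary 1.** No estimator satisfies both $\hat\Psi=\Psi+O_p(n^{-1/2})$ uniformly on $\mathcal B_n$ and $\hat\Psi\ge\operatorname{CVaR}_\alpha(\delta)-O_p(n^{-1/2})$ uniformly on $\mathcal P_n$.

In the benchmark, CATE is learnable at rate $n^{-(1-b)/2}$, and $b$ may be arbitrarily close to $1/2$. In this sense, no method that keeps validity can lower the exponent $1/4$.

The proof perturbs CATE near its quantile by a rapidly oscillating function.

**Lemma 1 (Least favorable perturbation).** For every $\varepsilon>0$ there is a real Schwartz function $h$, with Fourier transform vanishing on $(-1,1)$, such that

$$
\int\big[(t+h(t))_--(t)_-\big]\,dt\ge(1-\varepsilon)\frac{\pi^2}{3}.
$$

To see where (2) comes from, replace $\tau$ by $\tau+w\,h((\tau-\beta_0)/w)$. This raises $\Psi$ by about $(\pi^2/3)f(\beta_0)w^2/\alpha$. An analyst who knew $\vartheta$ would have information of order $nw^3$ about the change. But the data locate each $\tau(X_i)$ only to within $\sigma r$, which blurs the oscillation and multiplies the information by $e^{-\sigma^2r^2/w^2}$. The change should thus be undetectable once $\sigma^2r^2/w^2$ exceeds $L_0$. Appendix A proves this by a second-moment calculation under the posterior of $\vartheta$.

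**Remark 4 (Hidden oscillations).** Hiding an oscillation along an unknown direction is a familiar device in computational lower bounds (Diakonikolas, Kane and Stewart 2017; Song, Zadik and Bruna 2021). Here the direction is estimated consistently, the oscillation hides within its remaining uncertainty, and the conclusion holds for unlimited computation.

## 4 Inference

We now attain $s_n^\star$. By Proposition 1, estimated weights in $[0,1]$ will not do. However, (1) is linear in $g$, so it suffices that the *expectation* of the weight over the training data lie in $[0,1]$. We choose a smooth population weight and estimate it without bias. The individual estimates may be large or negative, but their errors average out.

### 4.1 The Optimal Weight

Consider the entire function of exponential type $2\pi$

$$
H(z)=\Big(\frac{\sin\pi z}{\pi}\Big)^2\Big(\sum_{j\ne0}\frac{\operatorname{sgn}(j)}{(z-j)^2}+\frac2z\Big).
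$$

It is the odd part of Beurling's majorant of the sign function (Vaaler 1985). Set

$$
\psi(t)=\tfrac12\big(1-H(t/2\pi)\big),\qquad G(t)=t\,\psi(t)-(t)_- .
$$

The function $G$ measures the loss in (1) from using $\psi$ in place of an indicator.

**Lemma 2.** We have $0\le\psi\le1$ and $\int G=\pi^2/3$. For an absolute constant $C$ and all $j\ge1$,

$$
|\psi(t)-\mathbb I[t\le0]|+|\psi'(t)|\le\frac{C}{(1+|t|)^3},\qquad |\psi^{(j)}(t)|\le\frac{Cj^2}{1+t^2}.
$$

Lemmas 1 and 2 are the two sides of a Beurling–Selberg extremal problem, which explains their common constant. Weighted problems of this kind are treated by Carneiro and Littmann (2014), and we claim no novelty for the extremal problem itself.

### 4.2 Estimating the Weight without Bias

**Algorithm 1 (Upper confidence bound for $\Psi$).** Set $m=\lfloor n/\ell\rfloor$, $\lambda=n-4m$, and $L=L_0-\sqrt\ell$. Split the data into folds $I_1,I_2,I_3$ of size $m$ and a remainder $I_4$.

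1. On $I_1$, compute $\hat\Sigma=\frac1m\sum X_iX_i^\top$ and the least-squares coefficient $\hat\theta$ of $\Delta$ on $X$. For $i\notin I_1$, set $Z_i=\hat\Sigma^{-1}X_i(\Delta_i-\hat\theta^\top X_i)$.

2. On $I_2$, compute $\hat\Gamma=\frac1m\sum Z_iZ_i^\top$ and the empirical $\alpha$-quantile $\check\beta$ of $\hat\theta^\top X_i$. Define $w(x)>0$ by
$$
w(x)^2=\frac{x^\top\hat\Gamma x+(x^\top\hat\Sigma^{-1}x+d)/\ell}{\lambda L}.
$$

3. Draw $M\sim\operatorname{Poisson}(\lambda)$, and let $\mathcal M$ be the first $M$ indices of $I_4$. Define
$$
\hat\psi_\beta(x)=\sum_{J\subseteq\mathcal M}\psi^{(|J|)}\Big(\frac{\hat\theta^\top x-\beta}{w(x)}\Big)\prod_{j\in J}\frac{x^\top Z_j}{\lambda w(x)} . \tag{3}
$$

4. Let $\hat\beta$ be the solution of $\frac1m\sum_{i\in I_3}\hat\psi_\beta(X_i)=\alpha$ closest to $\check\beta$.

5. Return
$$
\hat\Psi=\frac1{\alpha m}\sum_{i\in I_3}\hat\psi_{\hat\beta}(X_i)\Delta_i+\frac{r^2}{\ell^2}.
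$$

If $\hat\Sigma$ is singular, $M>|I_4|$, or step 4 has no solution, return $+\infty$.

Grouped by $|J|$, the sum in (3) involves only elementary symmetric polynomials, so the subsets need not be enumerated.

### 4.3 Validity and Optimal Slack

**Theorem 2 (Attaining the lower bound).** The output of Algorithm 1 has the following properties.

(a) $\inf_{P\in\mathcal P_n}P(\hat\Psi\ge\Psi)\to1$. In particular, $\hat\Psi$ is $1$-valid.

(b) For some $C=C(\alpha,b,\kappa)$, we have $P\big(\hat\Psi-\Psi\le Cd/(n\log n)\big)\to1$, uniformly over the laws in $\mathcal P_n$ with linear CATE.

(c) For every $\varepsilon>0$, $\ \inf_{P\in\mathcal B_n}P\big(\hat\Psi-\Psi\le(1+\varepsilon)s_n^\star\big)\to1$.

Theorems 1 and 2 identify $s_n^\star$ as the optimal slack, including its constant, at every confidence level $\gamma\in(0,1]$. Together with Proposition 1, they show that an experiment can certify more harm than it can locate: in the benchmark, the optimal bound has smaller worst-case slack than the true average effect in any learned subgroup.

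**Remark 5 (Origins of the method).** Equation (3) is a Taylor series whose powers are replaced by unbiased estimates. Such debiasing is well developed for smooth functionals (Koltchinskii and Li 2023; Chang and Kuchibhotla 2026). Its Gaussian counterpart is the deconvolution of Stefanski (1989), and its Poisson form is related to the Poisson estimator of Beskos et al. (2006). Logarithmic gains from approximating a kink go back to Lepski, Nemirovski and Spokoiny (1999), and Cai and Low (2011) obtain a sharp constant from best polynomial approximation. In our problem the constraint $0\le\psi\le1$, which secures validity under misspecification, determines the relevant approximation problem.

## 5 Concluding Remarks

In our benchmark, once CATE is learned polynomially more slowly than $n^{-1/4}$, validity forces slack of order $d/(n\log n)$. The subgroup approach can be improved by a logarithmic factor and no more.

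The exact constant suggests that this room is small at realistic sizes. The ratio $s_n^\star/s_n^\circ$ is about $0.95$ at $(n,d)=(10^6,10^4)$ and $0.57$ at $(10^8,10^6)$. These figures only evaluate leading terms and are not finite-sample guarantees. Algorithm 1 is tuned to establish the asymptotic optimum, and we have not studied it numerically.

We have not treated $d$ of order $\sqrt n$ up to logarithms, $d\gtrsim n$, or unknown propensities. We also leave open whether the same constant is attainable when validity is required for arbitrary covariate distributions.

# Appendices

All statements are for large $n$. Constants $c,C>0$ depend only on the fixed parameters. We write $x\lesssim y$ for $x\le C\ell^Cy$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. We use two standard facts (Vershynin 2012, Theorem 5.39 and Remark 5.40).

**(V1)** An $N\times k$ matrix, $k\le N$, with i.i.d. centered, unit-variance, sub-Gaussian entries has all singular values within $C\sqrt k+t$ of $\sqrt N$, with probability at least $1-2e^{-ct^2}$.

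**(V2)** Let $Z_1,\dots,Z_m\in\mathbb R^d$ be i.i.d., with $d\le m$ and $\|v^\top Z_i\|_{\psi_2}\le K\|v\|$ for all $v$. Then $\|\frac1m\sum Z_iZ_i^\top-\mathbb EZZ^\top\|\le CK^2\sqrt{d/m}$ with probability at least $1-2e^{-d}$.

## A Proofs for Section 3

### A.1 Preliminary lemmas

Write $\tau_\vartheta=U+\vartheta^\top W$, $\ Q_\vartheta(\beta)=\beta+\alpha^{-1}\mathbb E(\tau_\vartheta-\beta)_-$, and $\Psi(\vartheta)=\sup_\beta Q_\vartheta(\beta)$.

**Lemma 3.** For $\|\vartheta\|\le1$, both $\Psi(\vartheta)$ and $Q_\vartheta(\beta_0)$ equal

$$
\Psi(0)-\frac{f(\beta_0)}{2\alpha}\|\vartheta\|^2+O(\|\vartheta\|^3).
$$

*Proof.* We have $Q_0''=-f/\alpha$ and $Q_\vartheta(\beta)=\mathbb EQ_0(\beta-\vartheta^\top W)$. Taylor's theorem gives, uniformly in $\beta$,

$$
Q_\vartheta(\beta)=Q_0(\beta)-\frac{f(\beta)}{2\alpha}\|\vartheta\|^2+O(\|\vartheta\|^3).
$$

This proves the claim for $Q_\vartheta(\beta_0)$. With $t=\min(|\beta-\beta_0|,1)$, we have $Q_0(\beta)\le\Psi(0)-ct^2$ and $|f(\beta)-f(\beta_0)|\le Ct$. Maximizing over $\beta$ therefore increases the first two terms by at most $\sup_t(Ct\|\vartheta\|^2-ct^2)=O(\|\vartheta\|^4)$. ∎

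Give $\vartheta$ the prior $\mathcal N(0,(\ell/n)I)$, and let $\mathbb P_0$ be the joint law of $\vartheta$ and a sample from $P_\vartheta$. Then

$$
\|\vartheta\|^2=\ell(d-1)/n+O_p(\ell\sqrt d/n), \tag{4}
$$

so $P_\vartheta\in\mathcal B_n$ with probability tending to one.

Let $y_i=\Delta_i-U_i$, and let $\mathbf W$ have rows $W_i^\top$. The data are equivalent to $(A_i,U_i,W_i,y_i)_{i\le n}$. Under $\mathbb P_0$, the pairs $(A_i,U_i)$ are independent of $(\vartheta,\mathbf W,y)$. The posterior of $\vartheta$ depends only on $(\mathbf W,y)$ and equals $\mathcal N(\bar\vartheta,V)$, where

$$
V=\big(\sigma^{-2}\mathbf W^\top\mathbf W+(n/\ell)I\big)^{-1}\preceq(\ell/n)I .
$$

**Lemma 4.** Let $k_0=\lceil\ell^2nr^3\rceil$. There is an event $\mathcal E$, determined by $\mathbf W$ and of probability tending to one, on which $V\succeq(1-o(1))(\sigma^2/n)I$ and

$$
\omega^\top\mathbf WV\mathbf W^\top\omega\ge(1-o(1))\,\sigma^2r^2\|\omega\|^2
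$$

for all $\omega\in\mathbb R^n$ with at most $k_0$ nonzero entries.

*Proof.* By (V1), $\|\mathbf W\|^2\le(1+o(1))n$ with probability tending to one, which gives the bound on $V$.

Next, apply (V1) to each $(d-1)\times k_0$ submatrix of $\mathbf W^\top$, with $t=C\sqrt{k_0\ell}$. For large $C$, a union bound covers the at most $n^{k_0}$ submatrices. Since $k_0\ell\le2\ell^3dr=o(d)$, we obtain $\|\mathbf W^\top\omega\|^2\ge(1-o(1))d\|\omega\|^2$ for all such $\omega$. Combining the two bounds finishes the proof. ∎

### A.2 Proof of Proposition 1

Work under $\mathbb P_0$. By (1), $\alpha^{-1}\mathbb E_X[\hat g\tau_{\bar\vartheta}]\ge\Psi(\bar\vartheta)$. Hence

$$
\tfrac1\alpha\mathbb E_X[\hat g\tau_\vartheta]-\Psi(\vartheta)\ge\Psi(\bar\vartheta)-\Psi(\vartheta)+\tfrac1\alpha\mathbb E_X[\hat gW]^\top(\vartheta-\bar\vartheta).
$$

Both $\|\vartheta\|$ and $\|\bar\vartheta\|$ are $O_p(\sqrt\ell\,r)$. By Lemma 3, the right side equals

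$$
\frac{f(\beta_0)}{2\alpha}\|\vartheta-\bar\vartheta\|^2+\frac1\alpha\big(f(\beta_0)\bar\vartheta+\mathbb E_X[\hat gW]\big)^\top(\vartheta-\bar\vartheta)+o_p(r^2).
$$

By Lemma 4, the first term is at least $(1-o_p(1))s_n^\circ$. Given the data and $\hat g$, the second is centered Gaussian. Since $\|\mathbb E_X[\hat gW]\|\le1$, it is $O_p(\sqrt{\ell/n})=o_p(r^2)$. The first claim follows because the prior concentrates on $\mathcal B_n$.

Given the design, the least-squares error is Gaussian with covariance $\sigma^2(\sum_iX_iX_i^\top)^{-1}$. By (V2), the coefficient on $U$ is $1+O_p(n^{-1/2})$. After dividing by it, the fitted index is $\tau_v$, where $\|v-\vartheta\|^2=(1+o_p(1))\sigma^2r^2$. Its $\alpha$-quantile $\beta_v$ satisfies $|\beta_v-\beta_0|\le C\|v\|$.

Let $F$ be the distribution function of $U$. Since $\mathbb E_X[\hat g\mid W]=F(\beta_v-v^\top W)$, expanding $F$ gives

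$$
\tfrac1\alpha\mathbb E_X[\hat g\tau_\vartheta]
=\Psi(v)+\tfrac1\alpha\mathbb E_X[\hat gW]^\top(\vartheta-v)
=\Psi(v)-\frac{f(\beta_0)}{\alpha}v^\top(\vartheta-v)+O_p(\ell^3r^3).
$$

Subtracting $\Psi(\vartheta)$ and using Lemma 3 leaves $\frac{f(\beta_0)}{2\alpha}\|v-\vartheta\|^2+o_p(r^2)$. ∎

### A.3 Proof of Lemma 1

Let $\chi$ be the squared characteristic function of a smooth even density supported on $[-1/2,1/2]$. Then $\chi$ is even and Schwartz, $0\le\chi\le1$, $\chi(0)=1$, and its Fourier transform is supported on $[-1,1]$. Let

$$
K_N(t)=1+2\sum_{j=1}^{N}(1-j/N)\cos jt\ge0
$$

be the Fejér kernel, and set $h_0(t)=t\,\chi(t/R)(K_N(t)-1)$.

Since $t+h_0(t)$ is a nonnegative multiple of $t$,

$$
\int\big[(t+h_0(t))_--(t)_-\big]dt=\int_{-\infty}^0h_0
=-2\sum_{j=1}^N\Big(1-\frac jN\Big)\int_0^\infty t\chi(t/R)\cos(jt)\,dt .
$$

Integrating by parts twice, the last integral equals

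$$
-\frac1{j^2}-\frac1{j^2}\int_0^\infty(s\chi(s))''\cos(jRs)\,ds .
$$

By the Riemann–Lebesgue lemma, it tends to $-j^{-2}$ as $R\to\infty$. Letting $R\to\infty$ and then $N\to\infty$, the total tends to $2\sum_jj^{-2}=\pi^2/3$.

The Fourier transform of $h_0$ vanishes on $(-c,c)$, where $c=1-1/R$. Taking $h(t)=c\,h_0(t/c)$ widens this gap to $(-1,1)$ and multiplies the integral by $c^2$. Choosing $N$ and then $R$ large proves the lemma. ∎

### A.4 Proof of Theorem 1

Fix $\varepsilon\in(0,1/4)$, on which constants may now depend. Take $h$ from Lemma 1 and set

$$
w^2=\frac{\sigma^2r^2}{(1+\varepsilon)L_0},\qquad
h_n(t)=w\,h\Big(\frac{t-\beta_0}{w}\Big),\qquad
q(z)=\ell\,e^{1/(2\ell^2)}\sin(z/\ell).
$$

Then $|q|\le2\ell$. For standard normal $\xi$, we have $\mathbb Eq(\xi)=0$, $\ \mathbb E[\xi q(\xi)]=1$, and $\mathbb E[|\xi|\,|q(\xi)-\xi|]\to0$.

**Step 1: the alternatives.** Let $\varphi$ be the standard normal density. Given $X$, write $t=\tau_\vartheta(X)$ and define

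$$
p_t(s)=\frac1\sigma\varphi\Big(\frac{s-t}\sigma\Big)\Big[1+\frac{h_n(t)}\sigma\,q\Big(\frac{s-t}\sigma\Big)\Big]. \tag{5}
$$

Since $\ell w\to0$, the bracket lies in $[1/2,3/2]$. So $p_t$ is a density, and its mean is $t+h_n(t)$.

Put $a=h_n(t)/\sigma$. By Kantorovich duality and Taylor's theorem, the Wasserstein-1 distance between $p_t$ and $\mathcal N(t+h_n(t),\sigma^2)$ is at most

$$
\sigma\int|z|\,\big|\varphi(z)(1+aq(z))-\varphi(z-a)\big|\,dz
\le\sigma|a|\,\mathbb E\big[|\xi|\,|q(\xi)-\xi|\big]+Ca^2=o(1)\,|h_n(t)|.
$$

Given $X$, let $\Delta_1$ and $\Delta_0$ each have density $p_t$, quantile-coupled to $t+h_n(t)+\sigma\xi$ and $t+h_n(t)-\sigma\xi$, respectively. Define $\tilde P_\vartheta$ by keeping the law of $(X,A)$ and setting $Y^*(1)=\Delta_1/2$ and $Y^*(0)=-\Delta_0/2$.

Under $\tilde P_\vartheta$, the pseudo-outcome $\Delta=\Delta_A$ has conditional density (5), and $A$ is independent of $(X,\Delta)$. CATE is $\tau=\tau_\vartheta+h_n(\tau_\vartheta)$, which is within $Cr/\sqrt\ell$ of a linear function. Since $\delta=(\Delta_0+\Delta_1)/2$,

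$$
\mathbb E|\delta-\tau(X)|\le o(1)\,\mathbb E|h_n(\tau_\vartheta)|=o(w^2). \tag{6}
$$

For $\|\vartheta\|\le\ell r$ we have $\tilde P_\vartheta\in\mathcal P_n$. The tail conditions follow from the bounded density ratio in (5). The linear projection of CATE has the form $(1+o(1))U+v^\top W$ with $\|v\|=o(1)$. Its density therefore converges uniformly to $f$, which gives the density condition.

**Step 2: separation.** Let $\|\vartheta\|\le\ell r$, and let $f_\vartheta$ be the density of $\tau_\vartheta$. Evaluating the CVaR criterion at $\beta_0$ gives

$$
\Psi(\tilde P_\vartheta)\ge Q_\vartheta(\beta_0)+\frac{w^2}\alpha\int\big[(t+h(t))_--(t)_-\big]f_\vartheta(\beta_0+wt)\,dt .
$$

The bracket is bounded by $|h(t)|$, and $f_\vartheta\to f$ uniformly. Also, CVaR is $\alpha^{-1}$-Lipschitz in $L_1$. Lemmas 1 and 3 and (6) thus give, uniformly in such $\vartheta$,

$$
\operatorname{CVaR}_\alpha(\delta)\ge\Psi(\vartheta)+\Big(\frac{1-\varepsilon}{1+\varepsilon}-o(1)\Big)s_n^\star\qquad\text{under }\tilde P_\vartheta. \tag{7}
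$$

**Step 3: indistinguishability.** Define $\mathbb P_1$ like $\mathbb P_0$, with $\tilde P_\vartheta$ in place of $P_\vartheta$. The likelihood ratio $\Lambda$ between the two laws of the data is the $\mathbb P_0$-posterior mean of

$$
\Lambda_\vartheta=\prod_{i=1}^n\Big[1+\frac1\sigma h_n(U_i+\vartheta^\top W_i)\,q\Big(\frac{y_i-\vartheta^\top W_i}\sigma\Big)\Big].
$$

Hence $\Lambda^2$ is the mean of $\Lambda_{\vartheta_+}\Lambda_{\vartheta_-}$ over two independent posterior draws. Write $\vartheta_\pm=\vartheta_\circ\pm u/2$. Given $(\mathbf W,y)$, the difference $u\sim\mathcal N(0,2V)$ is independent of the midpoint $\vartheta_\circ$.

Condition on $(\mathbf W,y,\vartheta_\circ)$, with $\mathbf W$ in the event $\mathcal E$ of Lemma 4. Put $c_i=\vartheta_\circ^\top W_i$ and $q_i^\pm(x)=\sigma^{-1}q((y_i-c_i\mp x/2)/\sigma)$. Integrating $\Lambda_{\vartheta_+}\Lambda_{\vartheta_-}$ over the independent variables $U_i$ gives $\prod_i(1+F_i(u^\top W_i))$, where

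$$
\begin{aligned}
F_i(x)={}&\sum_\pm q_i^\pm(x)\,\mathbb E\,h_n(U+c_i\pm x/2)\\
&+q_i^+(x)q_i^-(x)\,\mathbb E\big[h_n(U+c_i+x/2)\,h_n(U+c_i-x/2)\big].
\end{aligned}
$$

We claim that $F_i(x)=\int e^{\mathrm i\omega x}\nu_i(d\omega)$ for complex measures satisfying, uniformly in $(c_i,y_i)$,

$$
|\nu_i|(\mathbb R)\le C\ell^2w^3,\qquad |\nu_i|\big(\{|\omega|<1/w-1/\sigma\}\big)\ \text{is negligible}. \tag{8}
$$

To verify this, write $h_n(t)=\int e^{\mathrm i\omega t}\tilde h_n(\omega)\,d\omega$. Then $\tilde h_n$ vanishes for $|\omega|<1/w$, with $\|\tilde h_n\|_\infty\le Cw^2$ and $\|\tilde h_n\|_1\le Cw$. The characteristic function $\phi_f$ of $U$ is Schwartz, so it is negligible for $|\omega|\ge1/w$. The two single expectations in $F_i$ thus have Fourier measures of negligible mass. The remaining expectation is

$$
\iint\phi_f(\omega+\omega')\,e^{\mathrm i(\omega+\omega')c_i}\,e^{\mathrm i(\omega-\omega')x/2}\,\tilde h_n(\omega)\tilde h_n(\omega')\,d\omega\,d\omega' .
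$$

Its mass is at most $\|\phi_f\|_1\|\tilde h_n\|_\infty\|\tilde h_n\|_1\le Cw^3$. Pairs $(\omega,\omega')$ of equal sign contribute negligible mass. Pairs of opposite sign have frequency $|\omega-\omega'|/2\ge1/w$. Finally, each factor $q_i^\pm$ multiplies mass by at most $2\ell/\sigma$ and shifts frequencies by at most $1/(2\sigma)$. This proves (8).

Now expand $\prod_i(1+F_i)$ over subsets $J\subseteq\{1,\dots,n\}$. We have $\mathbb E_u e^{\mathrm i\omega^\top\mathbf Wu}=\exp(-\omega^\top\mathbf WV\mathbf W^\top\omega)$. For $|J|\le k_0$, Lemma 4 and (8) therefore give

$$
\Big|\mathbb E_u\prod_{i\in J}F_i(u^\top W_i)\Big|
\le\prod_{i\in J}\int e^{-(1-o(1))\sigma^2r^2\omega^2}\,|\nu_i|(d\omega)\le\zeta_n^{|J|},
$$

where $\zeta_n$ is $C\ell^2w^3e^{-(1+\varepsilon-o(1))L_0}$ plus a negligible term. Since $e^{L_0}=nr^3$ grows polynomially and $w\le r$, we have $n\zeta_n\to0$.

For larger $J$, use $|F_i|\le C\ell^2w^3$ and $\binom nk\le(en/k)^k$. Altogether,

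$$
\mathbb E_u\prod_i\big(1+F_i(u^\top W_i)\big)\le(1+\zeta_n)^n+\sum_{k>k_0}\Big(\frac{Cn\ell^2w^3}{k}\Big)^k=1+o(1),
$$

because $n\ell^2w^3/k_0\le(w/r)^3\to0$.

Thus $\mathbb E_0[\Lambda^2\mathbb I_{\mathcal E}]\le1+o(1)$. The design has the same law under both mixtures, so $\mathbb E_0[\Lambda\mathbb I_{\mathcal E}]=\mathbb P_0(\mathcal E)\to1$. Consequently $\mathbb E_0[(\Lambda-1)^2\mathbb I_{\mathcal E}]\to0$, and the total variation distance between the two laws of the data tends to zero.

**Step 4: conclusion.** By (4) and Lemma 3, there is a deterministic $\bar\Psi_n$ with $\Psi(\vartheta)=\bar\Psi_n+o_p(s_n^\star)$ under the prior. Validity at the laws $\tilde P_\vartheta$ and (7) imply

$$
\mathbb P_1\big(\hat\Psi\ge\bar\Psi_n+(1-3\varepsilon)s_n^\star\big)\ge\gamma-o(1).
$$

By Step 3, the same holds under $\mathbb P_0$. Hence

$$
\mathbb P_0\big(\hat\Psi-\Psi(\vartheta)\ge(1-4\varepsilon)s_n^\star\big)\ge\gamma-o(1).
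$$

The prior concentrates on $\mathcal B_n$ and $\varepsilon$ is arbitrary, so the first statement follows. We used validity only at the laws $\tilde P_\vartheta$, which gives the second. ∎

### A.5 Proof of Corollary 1

Given such an estimator, $\hat\Psi+s_n^\star/4$ is $1$-valid, since $\sqrt n\,s_n^\star\to\infty$. Its slack is $(1/4+o_p(1))s_n^\star$ uniformly on $\mathcal B_n$, contradicting Theorem 1. ∎

## B Proofs for Section 4

### B.1 Preliminary lemma

The following is a special case of the Poisson covariance expansion (Last and Penrose 2011). We give a direct proof.

**Lemma 5.** Let $(a_j,a_j')$ be i.i.d. square-integrable pairs, independent of $M\sim\operatorname{Poisson}(\lambda)$. Let $u$ be entire and real on $\mathbb R$, with $\sup_{k\ge0}\sup_{t\in\mathbb R}|u^{(k)}(t)|<\infty$. Set

$$
\hat u=\sum_{J\subseteq\{1,\dots,M\}}u^{(|J|)}(s)\prod_{j\in J}a_j,
$$

and define $\check u$ in the same way from $s'$ and the $a_j'$. Then $\mathbb E\hat u=u(s+\lambda\mathbb Ea)$ and

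$$
\mathbb E[\hat u\check u]=\sum_{k\ge0}\frac{(\lambda\mathbb E[aa'])^k}{k!}\,u^{(k)}(s+\lambda\mathbb Ea)\,u^{(k)}(s'+\lambda\mathbb Ea').
$$

*Proof.* The Poisson generating function gives

$$
\mathbb E\prod_{j\le M}(1+za_j)(1+z'a_j')=\exp\big(\lambda z\,\mathbb Ea+\lambda z'\,\mathbb Ea'+\lambda zz'\,\mathbb E[aa']\big).
$$

The same identity with absolute values shows that all expansions converge absolutely. We may therefore equate coefficients of $z^iz'^j$, multiply by $u^{(i)}(s)u^{(j)}(s')$, and sum. Summing the resulting Taylor series gives the second formula. Setting $z'=0$ and multiplying only by $u^{(i)}(s)$ gives the first. ∎

### B.2 Proof of Lemma 2

For $x>0$, the identity $\sum_{j\in\mathbb Z}(x-j)^{-2}=\pi^2/\sin^2\pi x$ gives $1-H(x)=(\sin\pi x/\pi)^2S(x)$, where

$$
S(x)=\frac1{x^2}+2\sum_{j\ge1}\frac1{(x+j)^2}-\frac2x=\int_0^\infty e^{-xs}\big(s\coth(s/2)-2\big)\,ds .
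$$

Since $0\le s\coth(s/2)-2\le\min(s,s^2/6)$, we have $0\le S(x)\le\min(x^{-2},x^{-3}/3)$ and $|S'(x)|\le x^{-4}$. As $H$ is odd and entire, this proves $0\le\psi\le1$ and the first decay bound.

The functions $\psi'$, $t\psi'$, and $t^2\psi'$ are bounded on $\mathbb R$ and of exponential type at most one. By Bernstein's inequality, all their derivatives are bounded by one constant. Leibniz's rule then gives $|t\psi^{(j)}(t)|\le Cj$ and $|t^2\psi^{(j)}(t)|\le Cj^2$, proving the second decay bound.

Finally, $G(t)=\frac12(|t|-tH(t/2\pi))$ is continuous, is $O(t^{-2})$, and vanishes on $2\pi\mathbb Z$. By the Paley–Wiener–Schwartz theorem, the Fourier transform of $tH(t/2\pi)$ is supported on $[-1,1]$. So $\hat G(\omega)=\int G(t)e^{-\mathrm i\omega t}dt$ equals $-\omega^{-2}$ for $|\omega|>1$, and by continuity for $|\omega|=1$. Poisson summation gives

$$
0=2\pi\sum_{j\in\mathbb Z}G(2\pi j)=\sum_{j\in\mathbb Z}\hat G(j)=\int G-\frac{\pi^2}3 .\qquad∎
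$$

### B.3 Proof of Theorem 2

The algorithm and Assumption 1 are invariant under invertible linear maps of $X$, so take $\Sigma=I$. Then $\|\theta\|$, $|\tilde\beta|$, and $|\beta^*|$ are bounded. Since $P(M>|I_4|)\le\lambda/m^2\to0$, we may analyze the algorithm as though $I_4$ were infinite. All bounds in Steps 1–4 are uniform over $\mathcal P_n$.

**Step 1: the pilot folds.** Let

$$
\Gamma=\mathbb E[ZZ^\top\mid I_1],\qquad\theta'=\hat\theta+\mathbb E[Z\mid I_1].
$$

With probability tending to one,

$$
\|\hat\Sigma-I\|+\|\hat\theta-\theta\|+\|\hat\Gamma-\Gamma\|+|\check\beta-\tilde\beta|\lesssim r,\qquad\|\Gamma\|\le C,\qquad\|\theta'-\theta\|\lesssim r^2. \tag{9}
$$

These bounds are obtained as follows.

- For $\hat\Sigma$, use (V2).
- For $\hat\theta$, apply Markov's inequality to the average of the centered vectors $X_i(\Delta_i-\theta^\top X_i)$, each of which has second moment at most $Cd$.
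- For $\Gamma$, use Cauchy–Schwarz and fourth moments.
- For $\hat\Gamma$, apply (V2) to $Z\,\mathbb I[|\Delta-\hat\theta^\top X|\le\ell]$. The truncation has negligible probability and changes $\Gamma$ negligibly.
- For $\check\beta$, note that $|(\hat\theta-\theta)^\top X|\le\ell\|\hat\theta-\theta\|$ outside a negligible event. Then use the density lower bound and the Dvoretzky–Kiefer–Wolfowitz inequality.
- For $\theta'$, use $\theta'-\theta=(\hat\Sigma^{-1}-I)(\theta-\hat\theta)$.

From now on, condition on folds $I_1,I_2$ satisfying (9). Define

$$
\rho(x,x')=\frac{x^\top\Gamma x'}{\lambda\,w(x)w(x')}.
$$

By (9), $\Gamma\preceq\hat\Gamma+\hat\Sigma^{-1}/\ell$. The definition of $w$ and Cauchy–Schwarz give, for all $x,x'$,

$$
|\rho(x,x')|\le L,\qquad w(x)\ge r/\ell. \tag{10}
$$

Call $x$ *typical* if $\|x\|^2\le Cd$ and $|(\theta'-\theta)^\top x|\le\ell\|\theta'-\theta\|$. By sub-Gaussianity, a fresh $X$ is typical outside a negligible event. For typical $x$, we have $w(x)\le\bar w:=Cr/\sqrt\ell$.

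For a given $\beta$, put

$$
t_x=\frac{\theta'^\top x-\beta}{w(x)},\qquad\psi_\beta(x)=\psi(t_x),\qquad\eta(x)=\frac1{1+t_x^2}.
$$

For typical $x$, we have $\eta(x)\le C/(1+(\tilde\tau(x)-\beta)^2/r^2)$. The density upper bound yields

$$
\mathbb E\eta(X)\le Cr,\qquad\mathbb E[\eta(X)|T_1T_2|]\lesssim r\quad\text{if }\|T_1\|_{\psi_2},\|T_2\|_{\psi_2}\lesssim1. \tag{11}
$$

The second bound follows by truncating each $T_i$ at $\ell\|T_i\|_{\psi_2}$.

**Step 2: a variance bound.** Let $u\in\{\psi,\psi'\}$, and define $\hat u_\beta(x)$ by (3) with $u$ in place of $\psi$. Let $T$ be a function of one observation with $\|T\|_{\psi_2}\lesssim1$. Applying Lemma 5 with $a_j=x^\top Z_j/(\lambda w(x))$ gives $\mathbb E\hat u_\beta(x)=u(t_x)$ and

$$
\operatorname{Cov}\big(\hat u_\beta(x),\hat u_\beta(x')\big)=\sum_{k\ge1}\frac{\rho(x,x')^k}{k!}\,u^{(k)}(t_x)\,u^{(k)}(t_{x'}). \tag{12}
$$

Lemma 2 gives $|u^{(k)}(t_x)|\le Ck^2\eta(x)$ for $k\ge1$. We claim

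$$
\operatorname{Var}\Big(\frac1m\sum_{i\in I_3}\hat u_\beta(X_i)T_i\Big)\lesssim\frac{1+re^L}{n}\lesssim r^4e^{-\sqrt\ell}. \tag{13}
$$

For the diagonal terms, (10)–(12) give

$$
\mathbb E[\hat u_\beta(X)^2T^2]\le C\,\mathbb ET^2+C\,\mathbb E[\eta(X)T^2]\sum_{k\ge1}\frac{k^4L^k}{k!}\lesssim1+re^L .
$$

The covariance of two distinct summands is the expectation of $TT'$ times (12), over independent copies $(X,T)$ and $(X',T')$.

The term $k=1$ equals $v^\top\Gamma v/\lambda$, where $v=\mathbb E[T\,u'(t_X)X/w(X)]$. Testing $v$ against unit vectors and using (10) and (11) gives $\|v\|\lesssim1$. So this term is $\lesssim1/n$.

For $k\ge2$, condition on a typical $X'$. Sub-Gaussianity gives $|X^\top\Gamma X'|\le\ell\sqrt d$ outside a negligible event, and then $|\rho(X,X')|\lesssim d^{-1/2}$. By (11), these terms contribute

$$
\lesssim d^{-1}\big(\mathbb E[\eta(X)|T|]\big)^2\lesssim r^2/d=1/n .
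$$

On the exceptional event, (10) bounds the series by $CL^4e^L\le C\ell^4n$. That event therefore contributes a negligible amount, by Cauchy–Schwarz.

This proves the first inequality in (13). The second holds because $re^L/n=r^4e^{-\sqrt\ell}$ and $nr^4$ grows polynomially.

**Step 3: calibration.** For $T\in\{1,\Delta\}$, define

$$
D_T(\beta)=\frac1m\sum_{i\in I_3}\hat\psi_\beta(X_i)T_i-\mathbb E_X[\psi_\beta(X)T].
$$

Both $D_T(\beta)$ and $rD_T'(\beta)$ are centered and satisfy (13). For the derivative, take $u=\psi'$ and the multiplier $-rT/w(X)$, which is allowed by (10).

Let $\mathcal I$ be the interval centered at $\tilde\beta$ with radius $\ell r+2|\check\beta-\tilde\beta|\lesssim r$. Then

$$
\mathbb E\sup_{\mathcal I}|D_T|\le\mathbb E|D_T(\tilde\beta)|+\int_{\mathcal I}\mathbb E|D_T'(\beta)|\,d\beta\lesssim r^2e^{-\sqrt\ell/2}.
$$

Hence, with probability tending to one,

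$$
\sup_{\mathcal I}\big(|D_1|+|D_\Delta|\big)\le r^2/\ell^3. \tag{14}
$$

By Lemma 2, (9), and (11), $|\mathbb E_X\psi_\beta(X)-P(\tilde\tau(X)\le\beta)|\le Cr$. On (14), the density lower bound then shows that $\frac1m\sum_{I_3}\hat\psi_\beta(X_i)-\alpha$ has opposite signs at $\beta=\tilde\beta\pm\ell r$. By continuity it has a root between these points, so the root closest to $\check\beta$ lies in $\mathcal I$.

By (14), $|\mathbb E_X\psi_{\hat\beta}(X)-\alpha|\le r^2/\ell^3$. Therefore, uniformly over bounded $\beta$,

$$
\hat\Psi=\beta+\frac1\alpha\mathbb E_X\big[\psi_{\hat\beta}(X)(\tau(X)-\beta)\big]+\frac{r^2}{\ell^2}+O\Big(\frac{r^2}{\ell^3}\Big). \tag{15}
$$

**Step 4: validity.** Take $\beta=\beta^*$ in (15). Since $0\le\psi_{\hat\beta}\le1$, inequality (1) gives $\hat\Psi\ge\Psi$ for large $n$. This proves (a).

**Step 5: slack.** Suppose $\tau=\tilde\tau$, and take $\beta=\hat\beta$ in (15). Since $\hat\beta+\alpha^{-1}\mathbb E_X(\tau-\hat\beta)_-\le\Psi$,

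$$
\hat\Psi-\Psi\le\frac1\alpha\mathbb E_X\big[\psi_{\hat\beta}(X)(\tau-\hat\beta)-(\tau-\hat\beta)_-\big]+O(r^2/\ell^2).
$$

With $s_X=(\tau(X)-\hat\beta)/w(X)$, the integrand equals

$$
w(X)G(s_X)+w(X)\,s_X\big(\psi(t_X)-\psi(s_X)\big).
$$

The integrand is at most $|\tau-\hat\beta|$, so atypical $X$ contribute a negligible amount. For typical $X$, we have $|t_X-s_X|\lesssim r$. By Lemma 2, the second term is then $\lesssim r^2/(1+s_X^2)$ in absolute value, and its expectation is $\lesssim r^3$. Thus

$$
\hat\Psi-\Psi\le\frac1\alpha\mathbb E_X\big[w(X)G(s_X)\,\mathbb I[X\text{ typical}]\big]+O(r^2/\ell^2). \tag{16}
$$

Since $G(s)\le C/(1+s^2)$, the integrand in (16) is at most $C\bar w^3/(\bar w^2+(\tau-\hat\beta)^2)$. Its expectation is at most $C\bar w^2\le Cr^2/\ell$. This proves (b).

Now let $P\in\mathcal B_n$. The residual $\Delta-\tau(X)$ is independent of $X$ and has variance $\sigma^2$, so (9) gives $\|\hat\Gamma-\sigma^2I\|=o(1)$. Independence of the coordinates gives $\|X\|^2=(1+o(1))d$ outside a negligible event. Also $\lambda/n\to1$ and $L/L_0\to1$. Hence, for some $\epsilon_n\to0$ and outside a negligible event,

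$$
|w(X)/w_0-1|\le\epsilon_n,\qquad\text{where }w_0^2=\sigma^2r^2/L_0 .
$$

Let $G_n(s)=\sup_{|c-1|\le\epsilon_n}c\,G(s/c)$. Then $G_n(s)\le C/(1+s^2)$ and $G_n\to G$ pointwise. Up to a negligible term, the expectation in (16) is at most

$$
w_0^2\int G_n(s)\,f_\vartheta(\hat\beta+w_0s)\,ds .
$$

Uniformly on $\mathcal B_n$, we have $\|f_\vartheta-f\|_\infty\to0$ and $\sup_{\beta\in\mathcal I}|\beta-\beta_0|\to0$. By dominated convergence and Lemma 2, the last display equals $(1+o(1))\,w_0^2f(\beta_0)\pi^2/3$. Substituting into (16) gives $\hat\Psi-\Psi\le(1+o(1))s_n^\star$, which proves (c). ∎
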